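# Exact cost conditions for generalized open-loop Nash equilibria in linear-quadratic difference games under arbitrary bounded coupled-affine constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns finite-horizon $N$-player linear-quadratic difference games with shared affine inequality constraints and weights of arbitrary sign. For strictly convex players, Mohapatra and Reddy characterized the generalized open-loop Nash equilibria by a linear complementarity system. We find the weakest hypotheses on the dynamics and quadratic weights under which their characterization holds for all linear cost terms and all feasible bounded constraints. Here the horizon is at least three, and the constraints and linear terms may involve accumulated controls. The existence assertion holds exactly when each strongly connected component of the players' influence graph either consists of convex players or has a weighted potential. Otherwise, we construct constraints that exclude even approximate equilibria of sufficiently high accuracy. We also give exact conditions for the uniqueness assertion and for normalized equilibria. All conditions can be checked by Riccati and Lyapunov recursions.

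## I. Introduction

Agents who steer a common dynamical system often share budgets, capacities or safety margins, so that the choices open to one depend on the choices of the others. When they commit to control sequences in advance, the appropriate solution is the generalized open-loop Nash equilibrium (GOLNE).

Mohapatra and Reddy [1] studied this solution for linear-quadratic (LQ) difference games with coupled affine constraints. Their main result, [1, Theorem 5], relates it to a linear complementarity system (LCS) through three assertions. A GOLNE exists exactly when the LCS is solvable, uniqueness can be read from the LCS, and each solution of the LCS yields a GOLNE. The central hypothesis is that certain matrices $Y_k^i$, produced by Riccati recursions, are positive definite. This makes each cost strictly convex in the player's own strategy. The infinite-horizon extension [2] also assumes convexity. Rewards for separation and increasing returns lead to indefinite weights, for which convexity can fail.

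Two classical hypotheses guarantee an equilibrium on any compact convex shared feasible set. One is convexity of each player [3]. The other is a weighted potential [4]; potentials are used with shared constraints in [5] and in constrained dynamic games in [6]. For nonconvex games, [7] studies a first-order solution concept, while [8]–[10] characterize or compute the equilibria of a given game by convexification or global optimization. These works do not determine which costs guarantee existence. Questions of that kind have been answered for weighted congestion games [11] and cost-sharing games [12], and we borrow their viewpoint.

The hypothesis $Y_k^i\succ0$ involves only the dynamics and the quadratic weights. We ask for the weakest hypothesis on these data that can take its place.

### Contributions

We fix the dynamics and the quadratic weights, and vary the initial state, the linear cost terms and the feasible bounded constraints. Accumulator states without quadratic weight may be added (Definition 2). The necessity results assume that each strategy has dimension at least three, as it does whenever the horizon is at least three.

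1. Theorems 1 and 3 show that a GOLNE always exists if and only if every strongly connected component of the influence graph is convex or potential. The number of players is arbitrary, and no rank or genericity condition is imposed on the data.
2. Theorem 4 gives the exact hypothesis for each of the three assertions of [1]. It also shows that a normalized equilibrium with prescribed weights always exists if and only if the whole game is convex or has a potential with those weights.
3. Corollary 1 removes the accumulators when each player drives a controllable subsystem of order at least three through independent inputs.
4. Theorem 5 expresses the conditions through recursions whose length equals the horizon.

### Novelty and Differences with Previous Literature

The sufficiency proof applies the arguments of [3] and [4] to one component after another. The main new result is the converse. Unlike in [11], [12], the feasible set must be convex. Moreover, shared constraints create equilibria by blocking deviations, and the LCS has a solution for every division of the multipliers among the players. We construct one polytope that defeats all these divisions at once. Section IV gives data for which no counterexample can use only uncoupled constraints or only two active players.

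Section II describes the model. Section III contains the results, Section IV gives examples, and Section V concludes.

### Notation

A prime denotes transposition, and $|\cdot|$ is the Euclidean or spectral norm. The unit vectors are $e_j$, the pseudo-inverse of $Y$ is $Y^\dagger$, and $\oplus$ forms block diagonal matrices. A *polyhedral function* is a maximum of finitely many affine functions. A dot denotes differentiation with respect to the scalar $y$.

## II. Dynamic game with coupled constraints

Let $\mathsf N=\{1,\dots,N\}$ and $\mathsf K_l=\{0,\dots,K-1\}$. Player $i$ chooses $u^i=\mathrm{col}\{u^i_k\}_{k\in\mathsf K_l}\in\mathbb R^{Km_i}$, and $u_k=\mathrm{col}\{u_k^i\}_{i\in\mathsf N}$. The dynamics, constraints and costs are

$$x_{k+1}=A_kx_k+\sum_{i\in\mathsf N}B_k^iu_k^i,\tag{1a}$$

$$M_kx_k+N_ku_k+r_k\ge0,\qquad k\in\mathsf K_l,\tag{1b}$$

$$J^i(u)=\sum_{k=0}^K\Big(\tfrac12x_k'Q_k^ix_k+{p_k^i}'x_k\Big)+\tfrac12\sum_{k\in\mathsf K_l}\sum_{j\in\mathsf N}{u_k^j}'R_k^{ij}u_k^j.\tag{1c}$$

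The weights are symmetric and may be indefinite. Inequality (1b) collects the constraints of all players, and $R(x_0)$ is the set of profiles that satisfy it.

**Definition 1** ([1]). A profile $u^\star\in R(x_0)$ is a GOLNE if $J^i(u^\star)\le J^i(u^i,u^{-i\star})$ for all $i\in\mathsf N$ and all $u^i$ with $(u^i,u^{-i\star})\in R(x_0)$.

**Definition 2.** The *quadratic data* are the matrices $A_k,B_k^i,Q_k^i,R_k^{ij}$. An *instance* of these data is a game (1) obtained as follows.

1. The state may be extended by *accumulators* $\xi_{k+1}=\xi_k+C_ku_k$, which receive zero quadratic weight.
2. The initial state, the vectors $p_k^i$ and the constraints are chosen for the extended state, so that $R(x_0)$ is nonempty and bounded.

Accumulators record quantities such as the fuel or money spent so far. They do not change the matrices $Y_k^i$ of [1].

## III. Generalized Open-loop Nash Equilibrium

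Let $\Gamma_j$ map $u^j$ to its contribution to $\mathrm{col}\{x_k\}_{k=1}^K$. The gradient of $J^i$ with respect to $u^i$ is

$$F_i(u)=\sum_jH_{ij}u^j+h_i,\qquad H_{ij}=\Gamma_i'\big(\oplus_{k=1}^KQ_k^i\big)\Gamma_j\quad(j\ne i).\tag{2}$$

The block $H_{ii}$ is given by the same product plus $\oplus_kR_k^{ii}$. All instances have the same blocks $H_{ij}$. A unilateral change $d$ has the effect

$$J^i(u^i+d,u^{-i})-J^i(u)=F_i(u)'d+\tfrac12d'H_{ii}d.\tag{3}$$

The LCS consists of (1a), the terminal conditions $\lambda_K^i=Q_K^ix_K+p_K^i$, and

$$\begin{aligned}
&\lambda_k^i=Q_k^ix_k+p_k^i+A_k'\lambda_{k+1}^i-M_k'\mu_k^i,\\
&0=R_k^{ii}u_k^i+{B_k^i}'\lambda_{k+1}^i-[N_k]_i'\mu_k^i,\\
&0\le M_kx_k+N_ku_k+r_k\perp\mu_k^i\ge0,
\end{aligned}\tag{4}$$

where $[N_k]_i$ is the block of columns that multiplies $u_k^i$. Following [3], for positive weights $w=(w_i)$ we call a solution *$w$-normalized* if $w_i\mu_k^i$ does not depend on $i$. A GOLNE is $w$-normalized if it is the control part of such a solution.

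**Remark 1.** For $R_k^{ii}\succ0$, (4) is the system LCS1 of [1] when every player lists all rows of (1b). This convention does not change the game, and it is needed for necessity. For example, let $J^1=\frac12(u^1)^2-2u^1$ and $J^2=\frac12(u^2)^2$, with $|u^i|\le3$, and let only Player 2 list the row $u^1\le1$. Then $(1,0)$ is a GOLNE, but LCS1 has no solution. Also, repeating an active row can make the multipliers nonunique. We therefore read uniqueness for (4) as uniqueness of the control part.

**Lemma 1.** *Consider any instance. A profile $u\in R(x_0)$ is the control part of a solution of (4) if and only if $F_i(u)'(\tilde u^i-u^i)\ge0$ for all $i$ and all $(\tilde u^i,u^{-i})\in R(x_0)$. It is the control part of a $w$-normalized solution if and only if*

$$\sum_iw_iF_i(u)'(\tilde u^i-u^i)\ge0\quad\text{for all }\tilde u\in R(x_0).\tag{5}$$

*Every GOLNE is the control part of a solution, and a $w$-normalized solution exists for every $w>0$.*

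*Proof.* Eliminating $x$ and $\lambda$ turns (4) into the players' Karush–Kuhn–Tucker conditions. The constraints are affine, so both equivalences follow from Farkas' lemma. A GOLNE satisfies the first family of inequalities by (3). Finally, a variational inequality with a continuous map on a nonempty compact convex set has a solution [13], so (5) is solvable. ∎

Thus the existence assertion of [1] holds in an instance precisely when that instance has a GOLNE.

**Definition 3.** Player $i$ is *convex* if $H_{ii}\succeq0$, and a set $S\subseteq\mathsf N$ is convex if all its members are. The set $S$ is *$w$-symmetric* if $w_iH_{ij}=w_jH_{ji}'$ for all $i,j\in S$. It is *potential* if it is $w$-symmetric for some $w>0$. The *influence graph* has an arc $j\to i$ whenever $j\ne i$ and $H_{ij}\ne0$. Its strongly connected components are called *components*.

**Condition (C).** Every component is convex or potential.

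**Assumption 1.** $Km_i\ge3$ for every $i\in\mathsf N$.

### A. Necessary conditions

Throughout this subsection, $S=\{1,\dots,s\}$ with $s\ge2$, and Player 1 is not convex. Let $\Delta$ be the unit simplex of $\mathbb R^s$, and put $\Theta=\mathrm{diag}(\theta)$ for $\theta\in\Delta$.

We first build static games in which Player $j$ pays the share $\theta_j$ of a common convex penalty, and which have no equilibrium for any $\theta$. We then encode the penalty and the shares by affine constraints.

#### 1) Related static games

Set $u^j=0$ for $j\notin S$, and restrict the other strategies to

$$u^1=yd+v_1\ell_1,\qquad u^j=v_j\ell_j\quad(2\le j\le s),\tag{6}$$

with $y\in\mathbb R$ and $v\in\mathbb R^s$. For $i,j\in S$ define

$$\alpha_j=d'H_{1j}\ell_j,\qquad\beta_j=\ell_j'H_{j1}d,\qquad G_{ij}=\ell_i'H_{ij}\ell_j.$$

The directions are *admissible* if $d'H_{11}d=-1$, the vectors $d,\ell_1$ are independent, every $\ell_j$ is nonzero, and $|\alpha|,|\beta|,|G|<1/4$.

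**Lemma 2.** *If $S$ is a component that is not potential, there are admissible directions such that*

*(a) $G\Theta\ne\Theta G'$ for every $\theta\in\Delta$;*

*(b) no entry of $(I+G')^{-1}\alpha$ is zero.*

*Proof.* We first show that nonzero bilinear forms $f,g$ with $fg\ge0$ everywhere are positive multiples of each other. This is clear for linear forms. Choose $(a_0,b_0)$ where neither form vanishes. Then $g(\cdot,b_0)=\kappa f(\cdot,b_0)$ with $\kappa>0$. If $f(a,b_0)\ne0$, the linear forms $g(a,\cdot)$ and $f(a,\cdot)$ are proportional, and evaluation at $b_0$ gives the ratio $\kappa$. Such $a$ are dense, so $g=\kappa f$.

Fix $d$ with $d'H_{11}d=-1$. On an open dense set of $(\ell_j)$, every $\ell_j$ is nonzero, $d,\ell_1$ are independent, $\alpha_1\ne0$, and $G_{ij}\ne0$ for every arc $j\to i$ in $S$. Choose $(\ell_j)$ in this set. If some pair $H_{ij},H_{ji}'$ consists of nonzero matrices that are not positive multiples of each other, require also that $G_{ij}G_{ji}<0$ for one such pair. By the first paragraph, this is a nonempty open condition.

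Suppose that $\theta\in\Delta$ satisfies $\theta_jG_{ij}=\theta_iG_{ji}$ for all $i,j$. If $\theta_j>0$ and $j\to i$, then $\theta_i>0$. Strong connectivity gives $\theta>0$, so $G_{ij}$ and $G_{ji}$ have the same sign. By our choice of directions, the matrices $H_{ij},H_{ji}'$ then either both vanish or are proportional with ratio $\theta_i/\theta_j$. Hence $S$ is $w$-symmetric for $w_i=1/\theta_i$, a contradiction. This proves (a), which is preserved when the $\ell_j$ are rescaled.

For each $j$, let $q=q(j)$ be the least integer for which some product

$$\alpha_{i_0}G_{i_0i_1}\cdots G_{i_{q-1}i_q},\qquad i_q=j,$$

is nonzero. It exists because $\alpha_1\neq0$ and $S$ is strongly connected. In each such product $q(i_r)=r$, so distinct products have distinct index sets. If $\ell_i$ is replaced by $\gamma_i\ell_i$, they contribute distinct monomials in $\gamma$ to $\alpha'G^{q(j)}e_j$. We may therefore rescale so that $\alpha'G^{q(j)}e_j\ne0$ for all $j$.

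Now multiply all $\ell_i$ by $t>0$. The entries in (b) become $t\alpha'(I+t^2G)^{-1}e_j$. These are nonzero power series in $t$, so every sufficiently small $t$ gives (b) and admissibility. ∎

Fix admissible directions. Call a function $\chi(y,v)$ on $\mathbb R\times\mathbb R^s$ *regular* if it is convex, $C^1$, globally Lipschitz, and a sum of functions of the pairs $(y,v_j)$. A *regular family* $\chi(y,v,\theta)$ is jointly continuous and regular for each $\theta$, with a common Lipschitz constant.

**Definition 4.** A regular $\chi$ is an *obstruction at $\theta$* if no $(y^\star,v^\star)\in[-1,1]\times\mathbb R^s$ satisfies both

$$\beta y^\star+(I+G)v^\star+\Theta\nabla_v\chi(y^\star,v^\star)=0,\tag{7a}$$

$$y^\star\in\arg\min_{|y|\le1}\big\{-\tfrac12y^2+y\alpha'v^\star+\theta_1\chi(y,v^\star)\big\}.\tag{7b}$$

The derivative $\partial\chi/\partial v_j$ depends only on $(y,v_j)$ and is nondecreasing in $v_j$. The left side of (7a) is therefore strongly monotone in $v^\star$, with modulus $3/4$. So (7a) has exactly one solution for each $y^\star\in[-1,1]$. If $L\ge1$ is a Lipschitz constant of $\chi$, this solution satisfies

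$$|v^\star|\le\tfrac43\big(\tfrac14+L\big)\le2L.\tag{8}$$

The next two proofs use a truncated square $\eta(v)=\sum_j\eta_0(v_j)$. Here $\eta_0$ is convex and $C^2$, equals $t^2/2$ for $|t|\le\rho$, and has slope at most $2\rho$ in absolute value. Each proof chooses its own $\rho$.

**Lemma 3.** *If Lemma 2(b) holds, there are $\tau\in(0,\frac14]$ and a regular family $\chi_-$ on $\Delta$ that is an obstruction at every $\theta$ with $\theta_1\le2\tau$.*

*Proof.* Let $T=(I+G+\Theta)^{-1}$. If $\Theta T'\alpha=0$, then $T'\alpha=(I+G')^{-1}\alpha$. This vector has no zero entry, which contradicts $\Theta\neq0$. Thus $|\Theta T'\alpha|$ is bounded away from zero on $\Delta$. Put

$$\kappa=\gamma\Theta T'\alpha,\qquad\omega=T(\Theta\kappa-\beta),\qquad\chi_-=\eta(v-y\kappa).$$

Since $\alpha'\omega=\gamma|\Theta T'\alpha|^2-\alpha'T\beta$, a large constant $\gamma$ gives $\alpha'\omega\ge1$ on $\Delta$. Choose $\rho$ and $\tau$ so that $\rho\ge|\omega|+|\kappa|$ and $2\tau\max\{|\kappa|^2,|\kappa'\omega|\}<1$ on $\Delta$.

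The solution of (7a) is $v^\star=y^\star\omega$. Up to a constant, the objective in (7b) is

$$-\tfrac12(1-\theta_1|\kappa|^2)y^2+yy^\star(\alpha-\theta_1\kappa)'\omega.$$

For $\theta_1\le2\tau$ it is strictly concave, so (7b) forces $y^\star=\pm1$. But $(\alpha-\theta_1\kappa)'\omega>0$, so $-y^\star$ gives a smaller value. ∎

The second obstruction rests on the classical fact that a field without a potential does nonzero work around some closed path; compare [4]. Player 1 will want to increase $y$ all the way to $1$, and then to jump back to $-1$.

**Lemma 4.** *Let $\Delta_+\subseteq\Delta$ be a compact set on which $\theta_1>0$ and $G\Theta\ne\Theta G'$. There is a regular family $\chi_+$ on $\Delta_+$ that is an obstruction at every $\theta\in\Delta_+$.*

*Proof.* Put $\Omega=\Theta/\theta_1$, $T=(I+G+\Omega)^{-1}$, and

$$X=T\Omega-\Omega T'=T(\Omega G'-G\Omega)T'\ne0.$$

For $|y|\le1$ define

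$$g(y)=\sum_{r=1}^s\Big[\big(\cos(2\pi ry)-\cos(2\pi(s+r)y)\big)e_r+\sin(2\pi ry)\,Xe_r\Big].$$

Then $g(\pm1)=0$ and $\int_{-1}^1g\,dy=0$, so $\int_{-1}^1y\dot g\,dy=0$. Orthogonality of the trigonometric functions gives

$$I_0:=\int_{-1}^1\dot g'T\Omega g\,dy=2\pi\sum_{r=1}^sr|Xe_r|^2>0.$$

For $0<\varepsilon\le1$ let

$$\hat v(y)=T\big((\Omega\alpha-\beta)y+\varepsilon\Omega g(y)\big),\qquad b(y)=\int_{-1}^y\Big(\varepsilon\dot g(t)'\hat v(t)-\tfrac14\varepsilon^2I_0\Big)dt.$$

The preceding identities give $b(1)-b(-1)=\varepsilon^2I_0/2$. Set

$$a(y)=b(y)+\tfrac12y^2-\tfrac12|y\alpha+\varepsilon g(y)|^2,\qquad
\chi_+=\frac{a(y)+\eta\big(v-y\alpha-\varepsilon g(y)\big)}{\theta_1},$$

where $a$ and $g$ are continued along their tangents outside $[-1,1]$. Choose $\rho$ to bound $|\hat v(y^\star)-y\alpha-\varepsilon g(y)|$ for all $y,y^\star\in[-1,1]$, $\varepsilon\le1$ and $\theta\in\Delta_+$.

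On the strip $|y|\le1$ we have $\ddot a=1-|\alpha|^2+O(\varepsilon)$. The Hessian of the $\eta$ term is a positive semidefinite matrix plus the term $-\varepsilon(\nabla\eta)'\ddot g=O(\varepsilon)$ in its $(y,y)$ entry. These bounds are uniform in $v$ and $\theta$. Hence one small $\varepsilon$ makes $\chi_+$ convex on the strip for every $\theta\in\Delta_+$. It is also convex on each side of the strip, and it is $C^1$, so it is convex everywhere. Its gradient is uniformly bounded. Thus $\chi_+$ is a regular family.

The solution of (7a) is $v^\star=\hat v(y^\star)$, and the objective in (7b) equals

$$b(y)-\varepsilon g(y)'v^\star+\tfrac12|v^\star|^2.$$

Its derivative at $y^\star$ is $-\varepsilon^2I_0/4<0$, so (7b) forces $y^\star=1$. But its value at $-1$ is smaller than its value at $1$ by $\varepsilon^2I_0/2$. ∎

We now join the two obstructions. Given functions $\varphi$ and $\psi$, let $\mathcal G(\theta)$ be the Nash game on the box

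$$\mathcal B=[-D-1,D+1]\times[-D,D]^s$$

in which agent $0$ chooses $y$, agent $j\in S$ chooses $v_j$, and the costs are

$$\begin{aligned}
f_0&=-\tfrac12y^2+y\alpha'v+\varphi(y,\theta_1)+\theta_1\psi(y,v,\theta),\\
f_j&=\beta_jyv_j+\tfrac12(1+G_{jj})v_j^2+v_j\sum_{l\ne j}G_{jl}v_l+\theta_j\psi(y,v,\theta).
\end{aligned}\tag{9}$$

**Lemma 5.** *Let the directions be as in Lemma 2. There are $D>0$ and continuous functions $\varphi$, convex in $y$, and $\psi$, convex in $(y,v)$, such that $\mathcal G(\theta)$ has no Nash equilibrium for any $\theta\in\Delta$.*

*Proof.* Take $\tau,\chi_-$ from Lemma 3, and $\chi_+$ from Lemma 4 with $\Delta_+=\{\theta\in\Delta:\theta_1\ge\tau\}$. Extend $\chi_+$ to $\Delta$ through the nearest-point projection onto $\Delta_+$. Let $L\ge1$ bound the Lipschitz constants of both families and the values $|\chi_\pm(0,0,\theta)|$. Put

$$v^\circ=-(I+G)^{-1}\beta,\qquad\Lambda=2L(4+\sqrt s).$$

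Then $|v^\circ|\le1/3$ and $|\alpha'v^\circ|\le1/12$. For a sign $\sigma=\pm1$, let $\mathcal I_\sigma=[\sigma D-1,\sigma D+1]$ and

$$\psi_\sigma=\chi_\sigma(y-\sigma D,\,v-\sigma Dv^\circ,\,\theta)+\sigma\Lambda y,\qquad\psi=\max\{\psi_-,\psi_+\}.$$

For $D\ge2$, both $\chi$ terms are at most $\Lambda D/2$ in absolute value on $\mathcal B$. Hence $\psi=\psi_\sigma$ at the points of $\mathcal B$ with $y\in\mathcal I_\sigma$. Moreover, $\psi$ has Lipschitz constant $L+\Lambda$, which does not depend on $D$.

Choose a continuous $\nu:[0,1]\to[-\frac12,\frac12]$ equal to $\frac12$ on $[0,\tau]$ and to $-\frac12$ on $[2\tau,1]$. Let $\varphi(\cdot,\theta_1)$ be the continuous piecewise affine function that vanishes at $0$ and has slope

$$\sigma\big((1-\alpha'v^\circ)D-\theta_1\Lambda\big)\ \text{ on }\mathcal I_\sigma,\qquad\nu(\theta_1)D\ \text{ between the two intervals}.$$

It is convex for large $D$. All lower bounds on $D$ in this proof are independent of $\theta$. Suppose that $(y^\star,v^\star)$ is an equilibrium of $\mathcal G(\theta)$.

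*Step 1: $y^\star$ lies in one of the two intervals.* Let $D_1=D-1$. For $|y|<D_1$, the function $f_0(\cdot,v^\star)$ exceeds its chord over $[-D_1,D_1]$ by at least

$$(D_1^2-y^2)\Big(\frac12-\frac{L+\Lambda}{D_1}\Big).$$

This is positive for large $D$, so such a $y$ is not a minimizer. Thus $y^\star=\sigma D+\bar y$ for some sign $\sigma$ and some $|\bar y|\le1$.

*Step 2: $\chi_\sigma$ is not an obstruction at $\theta$.* Let $\bar v$ solve (7a) for $\chi_\sigma$ at $\bar y$. By (8), the point $\sigma Dv^\circ+\bar v$ lies in $[-D,D]^s$ for $D\ge3L$. It is a zero of the strongly monotone map $v\mapsto(\partial f_j/\partial v_j(y^\star,v))_{j\in S}$. The point $v^\star$ solves the variational inequality of this map on $[-D,D]^s$, so $v^\star=\sigma Dv^\circ+\bar v$. For $|t|\le1$, substitution gives

$$f_0(\sigma D+t,v^\star)=-\tfrac12t^2+t\alpha'\bar v+\theta_1\chi_\sigma(t,\bar v,\theta)+\text{const}.$$

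Hence $(\bar y,\bar v)$ satisfies both (7a) and (7b).

*Step 3: agent 0 prefers the other interval.* By Step 2, either $\sigma=1$ and $\theta_1<\tau$, or $\sigma=-1$ and $\theta_1>2\tau$. In both cases $\nu(\theta_1)=\sigma/2$. Therefore

$$f_0(y^\star,v^\star)-f_0(-y^\star,v^\star)=(1+2\alpha'v^\circ)D^2+O(D).$$

This is positive for large $D$, a contradiction. ∎

#### 2) From the static games to affine constraints

Let $J_0^i$ be the cost (1c) with zero initial state and zero linear terms. Write $c=(y,v)$, and let $\hat J^i(c)$ be the value of $J_0^i$ at the profile (6). Player 1 owns the coordinates $c^1=(y,v_1)$, and Player $j\ge2$ owns $c^j=v_j$. We give each $i\in S$ one further scalar $t_i$.

**Lemma 6.** *Let the directions be as in Lemma 2. There are $\delta>0$ and a nonempty polytope $P$ of points $(c,t)$ with the following property. At every point of $P$, some $i\in S$ can lower $\hat J^i(c)+t_i$ by at least $2\delta$ by changing only $(c^i,t_i)$ within $P$.*

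*Proof.* Take $\mathcal B,\varphi,\psi$ from Lemma 5. The largest unilateral gain in $\mathcal G(\theta)$ is continuous and positive on the compact set $\mathcal B\times\Delta$. It is therefore at least $7\delta$ for some $\delta\in(0,1/(3s)]$. Put $\varphi_1=\varphi+v_1^2/2$, and $\varphi_j=v_j^2/2$ for $j\ge2$. By (9), at every $(c,\theta)$ some $i$ can lower $\hat J^i+\varphi_i+\theta_i\psi$ by $7\delta$ by changing $c^i$.

*Step 1: polyhedral approximation.* By uniform continuity, a large $C_0$ satisfies

$$\psi(c,\bar\theta)\le\psi(c,\theta)+\delta+C_0|\theta-\bar\theta|^2\quad\text{for all }c\in\mathcal B,\ \theta,\bar\theta\in\Delta.$$

For each $(\bar c,\bar\theta)$, take an affine function $l$ that supports $\psi(\cdot,\bar\theta)$ at $\bar c$. Then $l(c)-C_0|\theta-\bar\theta|^2$ is at most $\psi+\delta$ everywhere, and at least $\psi-\delta$ near $(\bar c,\bar\theta)$. Take the maximum over a finite subcover and add $C_0|\theta|^2$. The result $\hat\psi$ is polyhedral jointly in $(c,\theta)$, and

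$$\big|\hat\psi(c,\theta)-\psi(c,\theta)-C_0|\theta|^2\big|\le\delta\quad\text{on }\mathcal B\times\Delta.$$

The same construction gives polyhedral functions $\hat\varphi_i(c^i,\theta_i)$. Terms that depend only on $\theta$ cancel in a deviation. So at every $(c,\theta)$ some $i$ can lower $\hat J^i+\hat\varphi_i+\theta_i\hat\psi$ by $3\delta$.

*Step 2: the polytope.* Let $C_1\ge1$ bound $|\hat\psi|$ and the Lipschitz constants of $\hat\psi,\hat\varphi_i$ on $\mathcal B\times[0,2]^s$. For small $\varepsilon>0$, choose a polyhedral function $q$ with $|q(z)-z^2/(2\varepsilon)|\le\varepsilon$ on $[0,2]$. Let $P$ be the projection onto $(c,t)$ of the polytope

$$\begin{gathered}
c\in\mathcal B,\qquad z\in[0,2]^s,\qquad\sum_jz_j\ge1+\varepsilon\hat\psi(c,z),\\
\hat\varphi_i(c^i,z_i)+q(z_i)\le t_i\le\bar t\qquad(i\in S).
\end{gathered}\tag{10}$$

Here $\bar t$ exceeds all values of the lower bounds on the $t_i$. The polytope is nonempty for small $\varepsilon$.

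*Step 3: deviations.* Let $(c,t,z)$ satisfy (10). In each case below we choose $i,\tilde c^i,\tilde z_i$, set $\tilde t_i=\hat\varphi_i(\tilde c^i,\tilde z_i)+q(\tilde z_i)$, and keep all other coordinates. The error terms are uniform over (10).

Suppose first that $\sum_jz_j\ge1+(C_1+1)\varepsilon$. Choose $i$ with $z_i\ge1/s$, keep $c$, and put $\tilde z_i=z_i-\varepsilon$. The new point satisfies (10), and

$$t_i-\tilde t_i\ge z_i-O(\varepsilon)\ge3\delta-O(\varepsilon).$$

Otherwise $\sum_jz_j=1+O(\varepsilon)$, and $\theta=z/\sum_jz_j$ lies within $O(\varepsilon)$ of $z$. Take the player $i$ and the deviation $\tilde c$ supplied by Step 1 at $(c,\theta)$. Put

$$\varpi=\hat\psi(\tilde c,z)-\hat\psi(c,z),\qquad\tilde z_i=\max\{0,\ z_i+\varepsilon\varpi+3C_1^2\varepsilon^2\}.$$

For small $\varepsilon$ we have $|\tilde z_i-z_i|\le3C_1\varepsilon$ and $\tilde z_i\le2$. Thus

$$\sum_j\tilde z_j\ge1+\varepsilon\hat\psi(\tilde c,z)+3C_1^2\varepsilon^2\ge1+\varepsilon\hat\psi(\tilde c,\tilde z),$$

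and the new point satisfies (10). Taking the positive part does not increase a square, so $q(\tilde z_i)-q(z_i)\le z_i\varpi+O(\varepsilon)$. Consequently,

$$\tilde t_i-t_i\le\hat\varphi_i(\tilde c^i,\theta_i)-\hat\varphi_i(c^i,\theta_i)+\theta_i\big(\hat\psi(\tilde c,\theta)-\hat\psi(c,\theta)\big)+O(\varepsilon).$$

The gain in $\hat J^i+t_i$ is again at least $3\delta-O(\varepsilon)$. A sufficiently small $\varepsilon$ completes the proof. ∎

**Lemma 7.** *For $i\in\mathsf N$, let $V^i\in\mathbb R^{Km_i\times q_i}$ have independent columns, and let $l^i$ be a linear form on $\mathbb R^{q_i}$; the value $q_i=0$ stands for $u^i=0$. Let $P\subset\mathbb R^{q_1+\dots+q_N}$ be a nonempty polytope. Some instance with $\sum_iq_i$ scalar accumulators has*

$$R(x_0)=\{(V^i\zeta^i)_{i\in\mathsf N}:\zeta\in P\},$$

*and $J^i=J_0^i+l^i(\zeta^i)$ on this set. Its constraints couple different players only at the last stage.*

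*Proof.* Let $V_k^i$ be the block row of $V^i$ for stage $k$. Start all states at zero, and put

$$\xi_{k+1}^i=\xi_k^i+{V_k^i}'u_k^i,\qquad Z_k^i=\sum_{j<k}{V_j^i}'V_j^i.$$

If $u_j^i=V_j^i\zeta$ for all $j<k$, then $\xi_k^i=Z_k^i\zeta$. Also,

$$\ker Z_k^i=\bigcap_{j<k}\ker V_j^i.\tag{11}$$

At stage $k$, use pairs of inequalities to confine $(\xi_k^i,u_k^i)$ to the subspace $\{(Z_k^i\zeta,V_k^i\zeta):\zeta\in\mathbb R^{q_i}\}$. Every $u^i$ in the range of $V^i$ satisfies these constraints.

Conversely, suppose $u_j^i=V_j^i\zeta$ for $j<k$. The constraint at stage $k$ supplies $\tilde\zeta$ with $Z_k^i\tilde\zeta=Z_k^i\zeta$ and $u_k^i=V_k^i\tilde\zeta$. By (11), $u_j^i=V_j^i\tilde\zeta$ for all $j\le k$. Induction gives $u^i=V^i\zeta^i$ for some $\zeta^i$.

Since $Z_K^i$ is injective, $\zeta^i$ is a linear function of $\xi_K^i$, and hence of $(\xi_{K-1}^i,u_{K-1}^i)$. So $\zeta\in P$ is a constraint of the form (1b) at stage $K-1$, and $l^i(\zeta^i)$ is a linear terminal cost. ∎

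**Theorem 1.** *Let Assumption 1 hold and Condition (C) fail. There are $\delta>0$ and an instance such that, at every profile in $R(x_0)$, some player can gain at least $\delta$ by an admissible deviation. The instance has at most $2N+1$ scalar accumulators, and its constraints couple the players only at the last stage.*

*Proof.* Relabel the players so that $S$ is a component that is not potential and contains the nonconvex Player 1. A single player is always potential, so $s\ge2$. Apply Lemmas 2 and 6. By Assumption 1, each $i\in S$ has a vector $\tilde\ell_i$ independent of that player's directions in (6). Add $\gamma t_i\tilde\ell_i$ to $u^i$ in (6), where $\gamma>0$.

Apply Lemma 7 with $\zeta^i=(c^i,t_i)$ and $l^i=t_i$ for $i\in S$, and with $q_i=0$ otherwise. Then $J^i=\hat J^i(c)+t_i+O(\gamma)$ uniformly on $P$. For small $\gamma$, each gain in Lemma 6 remains at least $\delta$. ∎

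**Theorem 2.** *Let Assumption 1 hold, and let $w>0$. If $\mathsf N$ is neither convex nor $w$-symmetric, some instance has no $w$-normalized GOLNE.*

*Proof.* Take $S=\mathsf N$, with Player 1 nonconvex. Scale $w$ so that $\theta=(1/w_i)_i\in\Delta$. Choose admissible directions with $w_iG_{ij}\ne w_jG_{ji}$ for some pair; small generic $\ell_j$ have this property. Lemma 4, with $\Delta_+=\{\theta\}$, gives an obstruction $\chi$ with Lipschitz constant $L\ge1$. Put

$$\Psi(c)=\chi(c)+\tfrac12\sum_jw_jv_j^2,\qquad\mathcal B_0=[-1,1]\times[-2L,2L]^N.$$

For $0<\gamma\le1$, take a polyhedral $\Psi_\gamma$ within $\gamma$ of $\Psi$ on $\mathcal B_0$. With a large fixed $\bar t$, let

$$P_\gamma=\{(c,t):c\in\mathcal B_0,\ \theta_1\Psi_\gamma(c)\le t\le\bar t\}.$$

Add $\gamma t\tilde\ell_1$ to $u^1$ in (6), where $d,\ell_1,\tilde\ell_1$ are independent. Apply Lemma 7 with linear cost $t$ for Player 1 and zero for the others.

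Suppose each of these instances has a $w$-normalized GOLNE $(c_\gamma,t_\gamma)$. Let $c^\star=(y^\star,v^\star)$ be a limit point of $c_\gamma$ as $\gamma\to0$. Test (5) at $(c,\theta_1\Psi_\gamma(c))$ and use $t_\gamma\ge\theta_1\Psi_\gamma(c_\gamma)$. In the limit,

$$\sum_iw_i\nabla_{c^i}\hat J^i(c^\star)'(c^i-c^{i\star})+\Psi(c)-\Psi(c^\star)\ge0\quad\text{for all }c\in\mathcal B_0.$$

Varying one $v_j$ at a time shows that $v^\star$ solves the variational inequality on $[-2L,2L]^N$ for the left side of (7a). By (8) and strong monotonicity, (7a) holds.

Player 1 can also replace $(y_\gamma,t_\gamma)$ by $(y,\theta_1\Psi_\gamma(y,v_\gamma))$ for any $|y|\le1$. None of these deviations is profitable, and passing to the limit gives (7b). This contradicts the choice of $\chi$. ∎

### B. Sufficient conditions

**Theorem 3.** *Under Condition (C), every instance has a GOLNE. One is obtained by solving one affine variational inequality, or globally solving one quadratic program, for each component.*

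*Proof.* Order the components $S_1,\dots,S_q$ so that no arc leads from a later component to an earlier one. We fix their strategies in this order. Let $P_a$ be the set of profiles in $R(x_0)$ that agree with the strategies already fixed for $S_1,\dots,S_{a-1}$. On $P_a$,

$$F_i(u)=\sum_{j\in S_a}H_{ij}u^j+\tilde h_i\qquad(i\in S_a),$$

with constant vectors $\tilde h_i$. If $S_a$ is convex, use [13] to choose $\bar u\in P_a$ with

$$\sum_{i\in S_a}F_i(\bar u)'(u^i-\bar u^i)\ge0\quad\text{for all }u\in P_a.$$

Otherwise $S_a$ is $w$-symmetric for some $w>0$, and we choose $\bar u$ to minimize

$$\Phi_a(u)=\sum_{i\in S_a}w_i{u^i}'\Big(\tfrac12\sum_{j\in S_a}H_{ij}u^j+\tilde h_i\Big)$$

over $P_a$. Fix $u^{i\star}=\bar u^i$ for $i\in S_a$. The next polytope contains $\bar u$, so the process ends with some $u^\star\in R(x_0)$.

An admissible deviation $u$ from $u^\star$ by a player $i\in S_a$ lies in $P_a$. In the convex case $F_i(u^\star)=F_i(\bar u)$, and both terms on the right of (3) are nonnegative. In the other case, (3) equals $(\Phi_a(u)-\Phi_a(\bar u))/w_i\ge0$. ∎

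#### Main result

**Theorem 4.** *Fix quadratic data that satisfy Assumption 1, and let instances be as in Definition 2.*

*(i) The following are equivalent:*

- *in every instance, a GOLNE exists if and only if the LCS (4) is solvable;*
- *every instance has a GOLNE;*
- *every component is convex or potential.*

*(ii) The following are equivalent:*

- *in every instance, there is exactly one GOLNE if and only if all solutions of (4) have the same control part;*
- *in every instance, the control part of every solution of (4) is a GOLNE;*
- *every player is convex.*

*(iii) For given $w>0$, every instance has a $w$-normalized GOLNE if and only if $\mathsf N$ is convex or $w$-symmetric.*

*In each part, the condition on the data is sufficient without Assumption 1.*

*Proof.* Part (i) follows from Lemma 1 and Theorems 1 and 3.

For (ii), suppose all players are convex. By (3) and Lemma 1, the GOLNEs are exactly the control parts of the solutions of (4). This gives the first two statements. If instead $d'H_{ii}d=-1$ for some $i$ and $d$, use Lemma 7, without linear costs, to impose $u^{-i}=0$ and $u^i=yd$ with $-1\le y\le2$. Then $J^i=-y^2/2$, so the only GOLNE is $y=2$. The solutions of (4) have $y\in\{-1,0,2\}$, and both statements fail.

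In (iii), necessity is Theorem 2. If $\mathsf N$ is convex, any solution of (5) is a $w$-normalized GOLNE. If $\mathsf N$ is $w$-symmetric, minimize the function $\Phi_a$ from the preceding proof over $R(x_0)$, with $S_a$ replaced by $\mathsf N$. The minimizer is a GOLNE by the same argument, and (5) is its first-order condition. ∎

**Corollary 1.** *Suppose that, for each $i$, the state contains a block of dimension at least three with $x_{k+1}^i=\bar A^ix_k^i+\bar B^iu_k^i$, where $(\bar A^i,\bar B^i)$ is controllable and $\bar B^i$ has independent columns. Then Theorem 4 holds when instances may not have accumulators.*

*Proof.* Only the counterexamples need attention. They use Lemma 7 with $q_i\le3$. Up to scaling, the requirements on the columns of $V^i$ are open; for Lemma 2(a) this follows from compactness of $\Delta$. The columns may therefore be chosen generically before the polytope is constructed.

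The rank of $[\bar B^i,\bar A^i\bar B^i,\dots,(\bar A^i)^{k-1}\bar B^i]$ starts at $m_i$ and increases strictly with $k$ until it is full. It is thus at least $\min\{3,km_i\}$. For generic $V^i$, the map $\zeta^i\mapsto x_k^i$ then has rank $\min\{q_i,km_i\}$ for every $k$, so it satisfies (11). Scaling the columns does not change these ranks. Hence $x_k^i$ can replace $\xi_k^i$ in the proof of Lemma 7. ∎

**Remark 2.** Redundant bounds on the controls can be added to each counterexample, so that it meets the boundedness and rank requirements of [1, Assumption 1]. Like the hypothesis of [1], Condition (C) is a guarantee over all constraints. A particular instance may have a GOLNE even when (C) fails.

### C. Reformulation of the conditions as recursions

For each player, set $E_K^i=W_K^i=Q_K^i$ and $\Pi_0^i=0$, and define

$$\begin{aligned}
Y_k^i&=R_k^{ii}+{B_k^i}'E_{k+1}^iB_k^i,\\
E_k^i&=Q_k^i+A_k'E_{k+1}^iA_k-A_k'E_{k+1}^iB_k^i(Y_k^i)^\dagger{B_k^i}'E_{k+1}^iA_k,\\
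W_k^i&=Q_k^i+A_k'W_{k+1}^iA_k,\\
\Pi_{k+1}^i&=A_k\Pi_k^iA_k'+B_k^i{B_k^i}'.
\end{aligned}$$

The range of $\Pi_k^i$ is the set of states that Player $i$ alone can reach from zero at time $k$. The first test below adapts the generalized Riccati equation of indefinite LQ control [14].

**Theorem 5.** *(i) Player $i$ is convex if and only if, for all $k\in\mathsf K_l$,*

$$Y_k^i\succeq0,\qquad\big(I-Y_k^i(Y_k^i)^\dagger\big){B_k^i}'E_{k+1}^iA_k\Pi_k^i=0.\tag{12}$$

*(ii) Let $i\ne j$, let $w_i,w_j$ be real, and put $W_k=w_iW_k^i-w_jW_k^j$. Then $w_iH_{ij}=w_jH_{ji}'$ if and only if, for all $k\in\mathsf K_l$,*

$${B_k^i}'W_{k+1}\Pi_{k+1}^j=0,\qquad{B_k^j}'W_{k+1}\Pi_{k+1}^i=0.\tag{13}$$

*Proof.* (i) Take $x_0=0$ and $u^{-i}=0$, and consider the quadratic forms

$$g_k=\sum_{l<k}\big(x_l'Q_l^ix_l+{u_l^i}'R_l^{ii}u_l^i\big)+x_k'E_k^ix_k.$$

Then $g_0=0$ and $g_K={u^i}'H_{ii}u^i$. The form $g_{k+1}$ is bounded below in $u_k^i$, for every choice of the earlier controls, exactly when (12) holds at $k$. In that case its minimum is $g_k$. So $g_{k+1}\ge0$ if and only if (12) holds at $k$ and $g_k\ge0$. Induction proves the claim.

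(ii) For $l\le k$, the $(k,l)$ block of $w_iH_{ij}-w_jH_{ji}'$ is ${B_k^i}'W_{k+1}A_k\cdots A_{l+1}B_l^j$, where an empty product is the identity. The columns of the matrices $A_k\cdots A_{l+1}B_l^j$, $l\le k$, span the range of $\Pi_{k+1}^j$. This gives the first equation in (13). Transposing the blocks with $l\ge k$ gives the second. ∎

The choice $(w_i,w_j)=(1,0)$ in (13) determines the influence graph. Within a component, (13) is a linear system for the weights. Thus, for fixed dimensions, the conditions of Theorem 4 can be checked in $O(K)$ arithmetic operations. The hypothesis of [1] is the special case of (12) in which every $Y_k^i$ is positive definite.

## IV. Illustration

Take three players with scalar controls, $K\ge3$, $A_k=0$, $B_k^i=e_i\in\mathbb R^3$ and $R_k^{ii}=1$. Let

$$H^\circ=\begin{bmatrix}-1&a&0\\ b&1&1\\ 0&c&1\end{bmatrix},$$

and let $Q_k^i$ be a symmetric matrix whose $i$th row is that of $H^\circ-I$. Then $H_{ij}=H^\circ_{ij}I$ and $Y_k^1=-1$, so [1] does not apply for any $a,b,c$.

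If $ab=0$, Player 1 forms a component alone, and the other players are convex. If $ab\ne0$, the component of Player 1 is $\{1,2\}$ for $c=0$ and $\{1,2,3\}$ otherwise. By Theorem 4, every instance has a GOLNE exactly when

$$ab=0,\qquad\text{or}\qquad ab>0\ \text{ and }\ c\ge0.$$

For $(a,b,c)=(1,0,-1)$, the game is neither convex nor potential, yet every instance has a GOLNE. For each fixed $w$, however, some instance has no $w$-normalized GOLNE.

For $(a,b,c)=(1,1,-1)$, some instance has no GOLNE. Every pair of players satisfies (C), so an equilibrium exists whenever the constraints fix one player's strategy. An equilibrium also exists whenever $R(x_0)$ is a product of individual strategy sets. To see this, put

$$\Phi=-\tfrac12|u^1|^2+{u^1}'u^2+\tfrac12|u^2|^2+{u^2}'u^3-\tfrac12|u^3|^2+h_1'u^1+h_2'u^2-h_3'u^3.$$

Its partial gradients are $F_1$, $F_2$ and $-F_3$. Minimize $\max_{u^3}\Phi$ over $(u^1,u^2)$. The maximizer $u^3$ is unique and does not depend on $u^1$, so Players 1 and 3 play best responses. By uniqueness, the maximum is differentiable in $u^2$ with gradient $F_2$. The convex Player 2 therefore plays a best response too. For these data, nonexistence requires both coupled constraints and all three players.

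## V. Conclusions

For horizons of at least three, we determined the dynamics and quadratic weights for which the complementarity characterization of [1] holds in every instance, with accumulators allowed. Its existence assertion holds exactly when each component of the influence graph is convex or potential. Its other two assertions hold exactly when every player is convex. We have not settled necessity for strategies of dimension one or two, nor for systems outside Corollary 1 when accumulators are forbidden.

## References

[1] P. S. Mohapatra and P. V. Reddy, "Generalized open-loop Nash equilibria in linear-quadratic difference games with coupled-affine inequality constraints," arXiv:2310.01895, 2023.

[2] P. S. Mohapatra, "Infinite-horizon linear-quadratic difference games with coupled affine inequality constraints: Open-loop generalized Nash equilibria," arXiv:2606.30343, 2026.

[3] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, pp. 520–534, 1965.

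[4] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, pp. 124–143, 1996.

[5] F. Facchinei, V. Piccialli, and M. Sciandrone, "Decomposition algorithms for generalized potential games," *Comput. Optim. Appl.*, vol. 50, 2011.

[6] S. Zazo, S. Valcarcel Macua, M. Sánchez-Fernández, and J. Zazo, "Dynamic potential games with constraints: Fundamentals and applications in communications," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[7] J.-S. Pang and G. Scutari, "Nonconvex games with side constraints," *SIAM J. Optim.*, vol. 21, 2011.

[8] T. Harks and J. Schwarz, "Generalized Nash equilibrium problems with mixed-integer variables," arXiv:2107.13298, 2021.

[9] J. Choi, J. Nie, X. Tang, and S. Zhong, "Generalized Nash equilibrium problems with quasi-linear constraints," arXiv:2405.03926, 2024.

[10] S. M. Harwood and D. J. Papageorgiou, "Computing normalized Nash equilibria for generalized Nash games with nonconvex players," arXiv:2512.08770, 2025.

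[11] T. Harks and M. Klimm, "On the existence of pure Nash equilibria in weighted congestion games," *Math. Oper. Res.*, vol. 37, 2012.

[12] R. Gopalakrishnan, J. R. Marden, and A. Wierman, "Potential games are necessary to ensure pure Nash equilibria in cost sharing games," *Math. Oper. Res.*, vol. 39, pp. 1252–1296, 2014.

[13] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Math.*, vol. 115, pp. 271–310, 1966.

[14] M. Ait Rami, X. Chen, and X. Y. Zhou, "Discrete-time indefinite LQ control with state and control dependent noises," *J. Global Optim.*, vol. 23, 2002.
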